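# The Background Data Set as an Initial Condition: Identifiability of Smooth Comparative Deep Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive deep generative models aim to separate the variation specific to a target data set from the variation it shares with a background data set. Lopez et al. (2024) proved that this separation is identifiable for piecewise affine mixing functions but not for general smooth ones. They left the effect of the inference network open. We show that constraints on this network can restore identifiability in a nonparametric class of smooth models.

At low noise, a factorized encoder makes salient and background directions orthogonal. Orthogonality and the target distribution then define a partial differential equation, and the background distribution supplies its initial data. With one salient variable this is a nonlinear wave equation, and we prove that its solution is unique. With several salient variables we give an explicit counterexample. Uniqueness returns if the shape of the salient posterior covariance does not depend on the background variable.

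These results require neither genericity nor analyticity, and they are stable. For such models, under uniform regularity bounds and noise level $\sigma$, every fit whose evidence lower bound is within $\Delta$ of its ideal value recovers both latent blocks with error $O((\sqrt\Delta+\sigma)^\alpha)$. Here $\alpha=1$ for one salient variable, and $\alpha$ is arbitrarily close to $1$ otherwise. The bound covers Gaussian and Poisson observations.

## 1 Introduction

Contrastive variational auto-encoders describe a target data set, such as perturbed cells, by a background variable $z$ and a salient variable $s$. A background data set, such as control cells, is generated with $s=0$ (Abid and Zou, 2019; Weinberger et al., 2023). The salient variable can be read as the effect of the perturbation only if all good fits agree on the split between $z$ and $s$.

Lopez et al. (2024) proved such agreement for injective piecewise affine mixing functions that reproduce the data exactly. For smooth functions they found a counterexample, which rotates $z$ by an angle depending on $s$. Piecewise affine maps approximate this rotation, so their theorem gives no control over approximate fits. While discussing regularization, they conjectured that constraining the inference network helps because it narrows the set of admissible mixing functions.

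We establish this mechanism for constraints on the covariance of the encoder. Our starting point is that the background data set lies on a submanifold of the target data, and can serve as an initial condition there. The ratio of the two densities determines how fast the mixing function leaves this submanifold. Orthogonality determines the direction in which it leaves, and a differential equation carries this information to the whole latent space.

The outcome is a recovery guarantee for the composite evidence lower bound (ELBO) with which these models are trained. With one salient variable, it applies to the usual factorized encoder. With more, orthogonality is provably insufficient. We give two remedies: tying the salient variances, or observing nested data sets.

Section 2 fixes notation. Section 3 treats exact identifiability, and Section 4 treats noisy data and inexact fits. Related work and proofs are in the appendices.

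## 2 Background

### 2.1 Contrastive Analysis

Let $y=(z,s)\in\mathbb R^p\times\mathbb R^q$, with $p,q\ge1$ and $n=p+q$. We write $\gamma$ for the standard Gaussian law or density in any dimension, and $B_R$ for the centered ball of radius $R$. A *mixing function* is a smooth proper embedding $f:\mathbb R^n\to\mathbb R^d$. We put $f_0=f(\cdot,0)$.

Target samples are $x=f(y)+\sigma\epsilon$ and background samples are $x=f_0(z)+\sigma\epsilon$, where $y$ and $\epsilon$ are independent standard Gaussians. Let $J_f$ be the joint law of $(x,y)$ and $P_f$ the law of $x$. Define $J_{f_0}$ and $P_{f_0}$ likewise.

Two mixing functions *generate the same data* if $f_\#\gamma=\tilde f_\#\gamma$ and $(f_0)_\#\gamma=(\tilde f_0)_\#\gamma$. By deconvolution, this is equivalent to equality of the noisy laws. Subspace identifiability asks that it imply $\tilde f(z,s)=f(\phi(z),\psi(s))$ for some $\phi,\psi$.

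A *fit* consists of a mixing function $\tilde f$ and an encoder $Q_x=Q^z_x\otimes Q^s_x$. For data generated by $f$, its *deficit* is

$$\Delta=\mathrm{KL}(P_f\otimes Q\,\|\,J_{\tilde f})+\mathrm{KL}(P_{f_0}\otimes Q^z\,\|\,J_{\tilde f_0}).$$

This is the negative total entropy of the two data distributions minus the expected composite ELBO. Maximizing the ELBO therefore minimizes $\Delta$.

### 2.2 Factorized Encoders and Orthogonality

The *Gram matrix* of $f$ is $g=Df^\top Df$, with blocks $g_{zz},g_{zs},g_{ss}$. That of $\tilde f$ is $\tilde g$. At low noise the posterior is nearly Gaussian with covariance $\sigma^2g^{-1}$, so a constraint on the encoder covariance becomes a constraint on $g$. This effect is known for diagonal encoders (Rolínek et al., 2019; Reizinger et al., 2022). Lemma 6 gives the quantitative form that we need.

## 3 A Theory of Identifiability for Smooth Mixing Functions

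### 3.1 Orthogonality and Shear

**Definition 1 (Shear-free mixing function).** The *salient shape* of $f$ is $K_f=g_{ss}/(\det g_{ss})^{1/q}$. We call $f$ *shear-free* if $g_{zs}=0$ everywhere and $K_f$ does not depend on $z$.

The background variable may thus amplify or damp the effect of $s$ arbitrarily, provided that it treats all salient directions alike. For $q=1$ we have $K_f=1$, and the definition reduces to orthogonality.

The class contains conformal embeddings. It also contains embeddings $a(z)+b(s)$ with $a,b$ valued in orthogonal subspaces, and embeddings $a(z)\otimes b(s)$ with $|b|=1$. More generally, by Nash's (1956) theorem, every smooth metric $g_{zz}(z,s)\oplus e^{2\kappa(z,s)}K(s)$ that is bounded below is the Gram matrix of a shear-free mixing function.

We also use a growth condition, which every bi-Lipschitz map satisfies:

**(G)** For each $R$ there is $C_R$ such that $\lambda_{\max}(g_{ss})\le C_R^2(1+|z|)^2\lambda_{\min}(g_{zz})$ whenever $|s|\le R$.

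The condition on $K_f$ cannot be dropped, even if all columns of the Jacobian are orthogonal.

**Example 1 (Counterexample).** *For every $p\ge1$ and $q\ge2$, there are mixing functions $f,\tilde f$ that have diagonal Gram matrices, satisfy (G) and generate the same data, while the background component of $f^{-1}\circ\tilde f$ depends on $s$.*

The construction is in Appendix B.1. Both sets of latent variables follow the prior exactly on the target data and have $s=0$ on the background data. A penalty on their dependence cannot distinguish them.

### 3.2 Identifiability Result for Noiseless Observations

**Theorem 1 (Identifiability).** *Let $f$ and $\tilde f$ be shear-free mixing functions that generate the same data. If $q=1$, assume that $f$ satisfies (G). Then there are diffeomorphisms $\phi,\psi$ such that*

$$\tilde f(z,s)=f(\phi(z),\psi(s))\quad\text{for all }(z,s).$$

*If $q=1$, then $\psi(s)=\pm s$.*

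The proof is in Appendix B. We first show that the two data sets determine $f^{-1}\circ\tilde f$ to first order along $\{s=0\}$, up to the expected symmetries.

For $q=1$, write the normalized map as $(z+Y,s+\xi)$. Up to quadratic and undifferentiated terms, orthogonality and preservation of the prior give

$$G\,\partial_sY+\nabla_z\xi=0,\qquad \partial_s\xi+\operatorname{div}_zY=0,\qquad G=g_{zz}/g_{ss}.$$

These are the equations of acoustics, with $s$ as time. An energy estimate for the full nonlinear system propagates $Y=\xi=0$ away from the background. For $q\ge2$, the absence of shear reduces the problem to ordinary differential equations along rays.

For $q=1$, orthogonality imposes no local restriction on analytic data. It selects one decomposition among those that the data allow.

**Proposition 1 (Local existence).** *Let $q=1$ and let $f$ be any real-analytic mixing function. Near each point $(z_0,0)$ there is a local diffeomorphism $\Phi$ that fixes $\{s=0\}$ pointwise, preserves $\gamma$, and makes $f\circ\Phi$ shear-free.*

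### 3.3 Extension to Multi-group Analysis

With nested data sets, no condition on shear is needed and each salient coordinate is identified. Let $\mathcal A$ be a family of subsets of $\{1,\dots,q\}$. Data set $A\in\mathcal A$ is generated with $s_j=0$ for all $j\notin A$.

**Corollary 1 (Nested designs).** *Suppose that $\emptyset\in\mathcal A$, and that each nonempty $A\in\mathcal A$ contains some $j$ with $A\setminus\{j\}\in\mathcal A$. Let $f$ be bi-Lipschitz, and let $\tilde f$ give the same law on every data set. Suppose that, in both Jacobians, each salient column is orthogonal to all other columns. Then there are a single map $\phi$ and a single choice of signs such that*

$$\tilde f(z,s)=f(\phi(z),\pm s_1,\dots,\pm s_q)$$

*on the latent domain of every data set.*

A screen with controls, single perturbations and pairs has this form when each perturbation has one latent strength.

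## 4 Impact of Noise, Inexact Fits and Misspecification

### 4.1 Stability

Fix constants $L\ge1$ and $L_2,L_3,\dots$. Let $\mathcal F$ be the class of smooth $L$-bi-Lipschitz maps with $\|D^kf\|_\infty\le L_k$ for all $k\ge2$. We measure the departure from Definition 1 by

$$\varepsilon(f)^2=\mathbb E_\gamma|g_{zs}|^2+\mathbb E_\gamma\big|K_f-\mathbb E_\gamma[K_f\mid s]\big|^2 .$$

Let $H(P,P')=\|\sqrt{dP}-\sqrt{dP'}\|_2$ be the Hellinger distance. Throughout this section, $0<\sigma\le1$ and $R$ is fixed. We take $\alpha=1$ if $q=1$, and any $\alpha\in(0,1)$ if $q\ge2$. Constants depend only on $R$, $\alpha$, the dimensions and the regularity bounds.

**Theorem 2 (Stability).** *There are $\delta_0,C>0$ with the following property. If $f,\tilde f\in\mathcal F$ and*

$$\sigma+H(P_f,P_{\tilde f})+H(P_{f_0},P_{\tilde f_0})+\varepsilon(f)+\varepsilon(\tilde f)\le\delta\le\delta_0,$$

*then there are $C$-bi-Lipschitz maps $\phi,\psi$, defined on the balls of radius $R$, with*

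$$\|\tilde f-f\circ(\phi\times\psi)\|_{L^2(B_R)}\le C\delta^\alpha .$$

The proof is in Appendix C. If the shear term is removed from $\varepsilon$, the statement can fail for every $\alpha>0$ when $q\ge2$ (Appendix C.3).

### 4.2 Recovery by Maximizing the ELBO

Fix a bound $\Lambda$ on the Lipschitz constants of the shapes $K_f$, $f\in\mathcal F$.

**Definition 2 (Admissible encoder).** An encoder is *admissible* if $Q_x$ is Gaussian, with mean $m(x)=(m_z(x),m_s(x))$ and covariance

$$\Sigma_z(x)\oplus\tau(x)^2\,\Xi(m_s(x))^{-1}.$$

Here $m,\Sigma_z,\tau$ are arbitrary measurable functions. The map $\Xi$ is $\Lambda$-Lipschitz, with values in the positive definite matrices of determinant one.

For $q=1$, every factorized Gaussian encoder is admissible. For $q\ge2$, one admissible choice gives coordinate $s_j$ the variance $\tau(x)^2w_j$, with learned constants $w_j$.

**Theorem 3 (Recovery).** *Let the data be generated by $f\in\mathcal F$.*

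*(a) Consider any fit with $\tilde f\in\mathcal F$, an admissible encoder and deficit $\Delta$. There are $C$-bi-Lipschitz maps $\phi,\psi$ such that, for a target sample,*

$$\Big(\mathbb E\Big[\mathbf 1_{|y|\le R}\min\big(1,|m(x)-(\phi(z),\psi(s))|^2\big)\Big]\Big)^{1/2}\le C\big(\sqrt\Delta+\sigma+\varepsilon(f)\big)^\alpha .$$

*(b) If $f$ is shear-free, then some such fit has $\Delta\le C\sigma^2$. Its encoder can be taken diagonal when $g$ is diagonal.*

For a shear-free ground truth, every fit within $\sigma^2$ of the best ELBO therefore has error $O(\sigma^\alpha)$. For $q=1$ this is the order of the observation noise. The proof is in Appendix D.

### 4.3 Extension to Count Noise

**Corollary 2 (Poisson observations).** *Restrict $\mathcal F$ to maps with $|f(0)|\le L$ and $f_j\ge1/L$ for all $j$. Theorem 3 remains true when, given $y$, the data and the model consist of independent counts $k_j\sim\mathrm{Poisson}\big(f_j(y)^2/4\sigma^2\big)$.*

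Here $\sigma^{-2}$ plays the role of sequencing depth, and $g/\sigma^2$ is the Fisher information about $y$.

## 5 Conclusion

A background data set and a constrained encoder together identify the split between salient and background variables in a nonparametric class. The ELBO also controls the error of that split. For the usual diagonal encoder, the theory separates one salient variable from several, and isolates shear as the remaining source of entanglement.

Our results concern the population objective, with known noise level and latent dimensions. They do not settle the conjecture of Lopez et al. in its original setting, which involves penalties on the aggregated posterior and overestimated dimensions. We also do not know whether $\alpha=1$ is possible for $q\ge2$, or whether Example 1 has an exact bi-Lipschitz version.

# Appendices

## A Related Work

**Comparative models.** Lopez et al. (2024) build on the piecewise affine theory of Kivva et al. (2022), which Wu (2026) has since extended to non-injective decoders. Their theorem needs no orthogonality, so neither it nor Theorem 1 contains the other. Moran and Krishnan (2026) identify a nonlinear multi-study model by assuming two anchor features per factor. We make no assumption on individual features.

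**Orthogonal Jacobians.** Gresele et al. (2021) proposed orthogonal columns as a principle for nonlinear independent component analysis. Reizinger et al. (2022) showed that the low-noise ELBO promotes them.

The closest precursor of our argument is Buchholz et al. (2022). They identify conformal maps, and exclude deformations of orthogonal maps that are analytic in the deformation parameter and trivial near the boundary of the latent domain. The idea of combining orthogonality with measure preservation in a hyperbolic equation is theirs. We compare two arbitrary models, take the initial data from an observed distribution, and obtain error bounds.

Horan et al. (2021) and Buchholz and Schölkopf (2024) treat exact and approximate local isometries. Simon et al. (2026) study analytic maps with pairwise orthogonal columns and a single data set.

**Classical tools.** Lemma 2 follows the energy method of Friedrichs (1954), and Lemma 1 is a weighted Gagliardo–Nirenberg inequality. Shear-free metrics are closely related to twisted products (Ponge and Reckziegel, 1993). Appendix B.5 is a coordinate form of the classical fact that a totally umbilic submanifold of dimension at least two is determined by its tangent space and mean curvature vector at one point.

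## B Identifiability for Noiseless Models

### B.1 Construction of Example 1

It suffices to take $p=1$ and $q=2$, since further coordinates can be appended unchanged. Define

$$\Theta_\pm(t,u_1,u_2)=\Big(\sinh t\pm\tfrac12(u_1^2-u_2^2),\ e^{\mp t/2}u_1,\ e^{\pm t/2}u_2\Big).$$

For both signs,

$$|\Theta_\pm|^2=\sinh^2t+\tfrac14(u_1^2-u_2^2)^2+|u|^2\cosh t,\qquad \det D\Theta_\pm=\cosh t+\tfrac12|u|^2 .$$

The equation $\Theta_+=(z,s_1,s_2)$ reduces to

$$2z=e^t(1+s_1^2)-e^{-t}(1+s_2^2).$$

It has a unique solution $t$, which satisfies $e^{|t|}\le2|z|+1+|s|^2$. The same holds for $\Theta_-$ with $s_1,s_2$ exchanged.

Hence $\Phi=\Theta_+\circ\Theta_-^{-1}$ is a diffeomorphism. It preserves norm and volume, and therefore $\gamma$. It fixes $\{s=0\}$ pointwise. Its first component is $z+u_1^2-u_2^2$, which depends on $s$.

Consider the diagonal metrics

$$g_\pm=dz^2+2\cosh t\,\big(e^{\pm t}ds_1^2+e^{\mp t}ds_2^2\big),$$

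where $t$ is the first component of $\Theta_\pm^{-1}$. The pullback of $g_\pm$ by $\Theta_\pm$ is

$$\big(\cosh t\,dt\pm(u_1du_1-u_2du_2)\big)^2+2\cosh t\Big[\big(du_1\mp\tfrac{u_1}2dt\big)^2+\big(du_2\pm\tfrac{u_2}2dt\big)^2\Big].$$

The terms that depend on the sign cancel, so $\Phi^*g_+=g_-$.

By Nash's theorem, every smooth Riemannian manifold has a smooth isometric embedding in some Euclidean space. Since $g_+\ge I$, there is such an embedding $F$ for $g_+-I/4$. Put $f(y)=(y/2,F(y))$ and $\tilde f=f\circ\Phi$. These are proper embeddings with Gram matrices $g_+$ and $g_-$, and they generate the same data. The bound on $e^{|t|}$ gives (G). ∎

### B.2 Initial Data from the Background

We begin the proof of Theorem 1. The image of a proper embedding is closed, so it is the support of the corresponding law. Thus $\Phi=f^{-1}\circ\tilde f=(Z,S)$ is a diffeomorphism of $\mathbb R^n$, and it restricts to a diffeomorphism $\phi$ of $\{s=0\}$. With $\Phi^*g=D\Phi^\top(g\circ\Phi)D\Phi$, we have

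$$\Phi^*g=\tilde g,\qquad\Phi(z,0)=(\phi(z),0),\qquad|\det D\Phi|\,\gamma\circ\Phi=\gamma,\qquad|\det D\phi|\,\gamma\circ\phi=\gamma.\tag{1}$$

The off-diagonal block of the first identity is

$$(\partial_zZ)^\top(g_{zz}\circ\Phi)\,\partial_sZ+(\partial_zS)^\top(g_{ss}\circ\Phi)\,\partial_sS=0.\tag{2}$$

On $\{s=0\}$, we have $\partial_zS=0$, and $\partial_zZ=D\phi$ is invertible. Equation (2) and the quotient of the last two identities in (1) give

$$\partial_sZ=0,\qquad|\det\partial_sS|=1\qquad\text{on }\{s=0\}.\tag{3}$$

### B.3 An Energy Estimate

**Lemma 1.** *Let $\chi\ge0$ be 1-Lipschitz with compact support. Let $u$ be $C^2$ near this support, with $|\nabla u|\le b$ and $|D^2u|\le b_2$ on it. Then, with $C$ depending only on the dimension,*

$$\int|\nabla u|^4\chi^3\le C\int u^2\,(b^2\chi+b_2^2\chi^3).$$

*Proof.* The left side equals $-\int u\operatorname{div}(\chi^3|\nabla u|^2\nabla u)$. This is at most $C\int|u||\nabla u|^2(b\chi^2+b_2\chi^3)$. Apply Cauchy–Schwarz. ∎

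For the next two lemmas let $q=1$. We write $X=(Y,\xi)$ for a smooth map into $\mathbb R^p\times\mathbb R$, and $G$ for a smooth field of positive definite $p\times p$ matrices. Given a smooth proper function $h:\mathbb R^p\to[0,\infty)$ with $|\nabla h|\le1$, put

$$\chi=(\ell-cs-h(z))_+,\qquad\Omega_\ell=\{0\le s\le R,\ cs+h(z)\le\ell\}.$$

**Lemma 2.** *Suppose that on $\Omega_\ell$ we have $\nabla h^\top G^{-1}\nabla h\le c_0^2$, $\ 1+\|G^{-1}\|\le\beta$, $\ |DX|\le b$ with $b>0$, and*

$$|G\partial_sY+\nabla_z\xi|+|\partial_s\xi+\operatorname{div}_zY|\le A|D_zX|^2+A'|X|+\eta\tag{4}$$

*for a function $\eta\ge0$. There is a dimensional constant $C_p$ such that, if $c\ge c_0+C_pA\beta b$, then*

$$\int_{\Omega_\ell}|X|^2\chi^2\le C\int_{\Omega_\ell\cap\{s=0\}}|X|^2\,dz+C\int_{\Omega_\ell}\eta^2 .$$

*The constant $C$ depends on the preceding constants and on bounds for $G$, $\partial_sG$ and $D^2X$.*

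*Proof.* Let $w=Y^\top GY+\xi^2$, so that $|X|^2\le\beta w$. By (4),

$$\partial_sw+2\operatorname{div}_z(\xi Y)\le Cw+\eta^2+2A|X||D_zX|^2 .$$

Multiply by $\chi^2$ and integrate in $z$. After integration by parts, the divergence term contributes at most

$$4\int|\xi|\,|Y\cdot\nabla h|\,\chi\le2c_0\int w\chi .$$

Lemma 1, applied to each component of $X$, bounds the cubic term:

$$2\int|X||D_zX|^2\chi^2\le b\int|X|^2\chi+\frac1b\int|D_zX|^4\chi^3\le2C_p\beta b\int w\chi+C\int w\chi^2 .$$

Since $\partial_s\chi^2=-2c\chi$, the energy $E(s)=\int w\chi^2\,dz$ satisfies

$$E'\le CE+\int\eta^2\chi^2-2(c-c_0-C_pA\beta b)\int w\chi .$$

The last term is nonpositive, and Grönwall's inequality concludes. ∎

**Lemma 3.** *Let $\Psi=\mathrm{id}+X$. Let $r_1$ be the off-diagonal block of $D\Psi^\top(G\oplus1)D\Psi$, let $r_2=\det D\Psi-1$, and put $r=|r_1|+|r_2|$. The left side of (4) is at most $A(|D_zX|^2+r)$, where $A$ depends only on $p$ and on bounds for $G$, $G^{-1}$ and $DX$.*

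*Proof.* We have

$$r_1=(I+D_zY)^\top G\,\partial_sY+(1+\partial_s\xi)\nabla_z\xi .$$

Each monomial of a determinant contains one entry of the last column, so

$$r_2=\partial_s\xi+\operatorname{div}_zY+O(|D_zX||DX|).$$

The left side of (4) is therefore at most $r+C|D_zX||DX|$. Since $DX$ is bounded, this implies $|\partial_sX|\le C(|D_zX|+r)$. Substituting this bound back proves the claim. ∎

### B.4 Proof of Theorem 1 for $q=1$

By (3), $\partial_sS=\pm1$ on $\{s=0\}$, with a constant sign. Put $T(z,s)=(\phi(z),\pm s)$ and $\Psi=\Phi\circ T^{-1}=\mathrm{id}+X$. Then $X$ and $DX$ vanish on $\{s=0\}$. The metric $\Psi^*g$ is block diagonal, and $\det D\Psi=\gamma/\gamma\circ\Psi$.

Let $G=g_{zz}/g_{ss}$. The residual $r_1$ would vanish if $G$ were evaluated at $\Psi(y)$ instead of $y$. Hence $r\le C|X|$ on every compact set, and Lemma 3 gives (4) there with $\eta=0$.

Fix $R$ and take $h(z)=\frac12\log(1+|z|^2)$, so that $|\nabla h|\le2/(1+|z|)$. By (G), we may use $c_0=2C_R$ for every $\ell$. Set $c=c_0+1$.

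Let $\ell^*$ be the supremum of those $\ell\ge0$ for which $X=0$ on $\Omega_\ell$, and suppose that it is finite. The set $\Omega_{\ell^*}$ is either the origin or the closure of its interior, so $DX=0$ on it. As $\ell\downarrow\ell^*$, we may therefore let $b\to0$, while $A$ and $\beta$ stay bounded. Lemma 2 then applies for some $\ell>\ell^*$ and gives $X=0$ on $\Omega_\ell$, a contradiction.

Thus $X=0$ for $0\le s\le R$. Since $R$ is arbitrary and the case $s\le0$ is symmetric, $\Phi=T$. ∎

### B.5 Proof of Theorem 1 for $q\ge2$

Write $g_{ss}=e^{2\kappa}K_f(s)$ and $\mu=-g_{zz}^{-1}\nabla_z\kappa$. Define $\tilde\kappa$ and $\tilde\mu$ likewise. Indices $a,b,c$ denote salient coordinates, and $i,j$ are summed over all coordinates. The Christoffel symbols of $g$ with a background upper index satisfy

$$\Gamma^z_{ab}=-\tfrac12g_{zz}^{-1}\nabla_zg_{ab}=g_{ab}\,\mu ,$$

and the same holds for $\tilde g$. Put

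$$U_a=\partial_aZ,\qquad V=(\partial_zZ)\,\tilde\mu-\mu\circ\Phi .$$

We write $[U]$ or $[U,V]$ for any linear combination of the indicated entries with smooth coefficients.

Since $\Phi^*g=\tilde g$, the transformation rule for Christoffel symbols gives

$$\partial_a\partial_bZ=\tilde\Gamma^j_{ab}\,\partial_jZ-(\Gamma^z_{ij}\circ\Phi)\,\partial_a\Phi^i\,\partial_b\Phi^j .$$

In the first sum, terms with salient $j$ are $[U]$. In the second, terms with a background index $i$ or $j$ are $[U]$. Moreover,

$$(\partial_aS)^\top(g_{ss}\circ\Phi)\,\partial_bS=\tilde g_{ab}+[U].$$

It follows that

$$\partial_aU_b=\tilde g_{ab}V+[U].\tag{5}$$

Differentiate (5) in $s_c$, use (5) to eliminate first derivatives of $U$, and subtract the same identity with $a,c$ exchanged. This gives

$$\tilde g_{ab}\,\partial_cV-\tilde g_{cb}\,\partial_aV=[U,V].$$

Contracting $a,b$ with $\tilde g_{ss}^{-1}$ yields

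$$(q-1)\,\partial_cV=[U,V].\tag{6}$$

On $\{s=0\}$, equations (1) and (3) give $U=0$, $\tilde\kappa=\kappa\circ\Phi$ and $\tilde g_{zz}=D\phi^\top(g_{zz}\circ\Phi)D\phi$. The last two identities imply $D\phi\,\tilde\mu=\mu\circ\Phi$, that is, $V=0$.

Along each ray $t\mapsto(z,ts)$, equations (5) and (6) form a linear differential equation with zero initial value. Hence $\partial_sZ=0$ everywhere. Then $\partial_sS$ is invertible, and (2) gives $\partial_zS=0$. ∎

### B.6 Proofs of Proposition 1 and Corollary 1

For Proposition 1, consider the equations

$$(\partial_z\Phi)^\top(g\circ\Phi)\,\partial_s\Phi=0,\qquad\det D\Phi=\gamma/\gamma\circ\Phi .$$

They are $p+1$ linear equations for $\partial_s\Phi$. They are nonsingular when $\partial_z\Phi$ has full rank, because no nonzero vector in its range is $g$-orthogonal to that range. Solving for $\partial_s\Phi$ gives an analytic system in normal form. The Cauchy–Kovalevskaya theorem provides a solution with $\Phi(z,0)=(z,0)$. ∎

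For Corollary 1, induct on $|A|$. The empty set defines $\phi$. For nonempty $A$, apply Theorem 1 with salient variable $s_j$ and background variable $(z,s_{A\setminus\{j\}})$. The signs agree across data sets, because two domains in which $s_j$ is active share the points $(z,te_j)$. ∎

## C Stability

We use the Hellinger distance for finite measures. It decreases under restrictions and measurable maps, and $H^2\le\mathrm{KL}$ for probability measures. It also satisfies

$$\big|\|F\|_{L^2(P)}-\|F\|_{L^2(P')}\big|\le\|F\|_\infty H(P,P'),\tag{7}$$

$$\Big|\int F\,d(P-P')\Big|\le\big(\|F\|_{L^2(P)}+\|F\|_{L^2(P')}\big)H(P,P').\tag{8}$$

For $f\in\mathcal F$, let $M=f(\mathbb R^n)$ and $\mathcal T=\{x:\operatorname{dist}(x,M)<\rho\}$. If $\rho\le1/(2L)$ is small enough, uniformly over $\mathcal F$, each $x\in\mathcal T$ is uniquely of the form $f(u)+v$ with $|v|<\rho$ and $v$ normal to $M$ at $f(u)$. Indeed, two such representations give

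$$|f(u)-f(u')|^2=(v'-v)\cdot(f(u)-f(u'))\le\rho L_2|u-u'|^2,$$

which forces $u=u'$. We write $u=\pi(x)$. The implicit function theorem, applied to $Df(u)^\top(x-f(u))=0$, bounds every derivative of $\pi$.

We also use the following standard fact. A smooth $\lambda$-bi-Lipschitz map from a ball of radius $r$ in $\mathbb R^n$ to $\mathbb R^n$ covers the ball of radius $r/\lambda$ around the image of the center.

### C.1 Matching Two Models

**Lemma 4.** *Let $f,\tilde f\in\mathcal F$ and $\sigma+H(P_f,P_{\tilde f})\le\delta$. Given $R$, let $\delta$ be sufficiently small. Then $\Phi=\pi\circ\tilde f$ is defined and $2L^2$-bi-Lipschitz on $B_R$. Its derivatives and $\Phi(0)$ are bounded independently of $R$. Each of*

$$N=\tilde f-f\circ\Phi,\qquad\tilde g-\Phi^*g,\qquad|\det D\Phi|\,\gamma\circ\Phi-\gamma$$

*has norm at most $C_R\delta$ in $L^2(B_R)$.*

*Proof.* **Distance.** Let $F=\min(1,\operatorname{dist}(\cdot,M))$. Then $\|F\|_{L^2(P_f)}\le\sigma\sqrt d$. By (7) and the Lipschitz property of $F$, we get $\|F\circ\tilde f\|_{L^2(\gamma)}\le C\delta$.

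The function $F\circ\tilde f$ is Lipschitz, so it is uniformly small on any fixed ball once $\delta$ is small. On that ball $\Phi$ is defined and $|N|=F\circ\tilde f$. Since $D^2N$ is bounded, $DN$ is uniformly small as well. The bound $|DN|\le1/(2L)$ makes $\Phi$ $2L^2$-bi-Lipschitz.

The laws $P_f$ and $P_{\tilde f}$ give mass at least $0.9$ to balls of a fixed radius around $f(0)$ and $\tilde f(0)$. These balls must meet when $\delta$ is small, which bounds $\Phi(0)$.

**Gram matrices.** The vector $N$ is orthogonal to each $\partial_i(f\circ\Phi)$. Differentiating gives

$$\partial_i(f\circ\Phi)\cdot\partial_jN=-\partial_i\partial_j(f\circ\Phi)\cdot N .$$

Thus $|\tilde g-\Phi^*g|\le C|N|+|DN|^2$. By Lemma 1, $\int_{B_R}|DN|^4\le C\int_{B_{R+1}}|N|^2\le C\delta^2$.

**Densities.** For $|v|$ at most a small constant $v_0$, put $\Phi_v=\pi(\tilde f+v)$ wherever this is defined. On $B_{R+4L}$ it is within $C|v|$ of $\Phi$ in $C^1$, and hence bi-Lipschitz.

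Let $y\in B_R$. Any solution of $\Phi_v(y')=\Phi(y)$ satisfies $|y'-y|\le L(2\rho+v_0)$, so it lies in that ball. There is therefore exactly one solution, and $|y'-y|\le C|v|$. The density of $(\Phi_v)_\#\gamma$ at $\Phi(y)$ is then

$$\gamma(y)/|\det D\Phi(y)|+O(|v|).$$

Average over $v=\sigma\epsilon$, and discard the event $|v|>v_0$, which has probability $O(\sigma^2)$. On $\Phi(B_R)$, the measure $\pi_\#(P_{\tilde f}|_{\mathcal T})$ is thus within Hellinger distance $C\sigma$ of the density $(\gamma/|\det D\Phi|)\circ\Phi^{-1}$.

The same argument with $\tilde f=f$ puts $\pi_\#(P_f|_{\mathcal T})$ within $C\sigma$ of $\gamma$ on this set. The two densities are therefore within Hellinger distance $C\delta$. They are bounded, so the same holds in $L^2$. ∎

### C.2 Proof of Theorem 2

Apply Lemma 4 to $(f,\tilde f)$ and to $(f_0,\tilde f_0)$, on balls of a radius $R'\ge R$ chosen below. Call the resulting maps $\Phi$ and $\phi$, and put $N_0=\tilde f_0-f_0\circ\phi$. Since $|N(z,0)|\le|N_0(z)|$,

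$$|\Phi(z,0)-(\phi(z),0)|\le2L|N_0(z)|.$$

All four identities in (1) therefore hold with errors $O(\delta)$ in $L^2$. In view of the bound on $N$, it suffices to approximate $\Phi$ by a product map.

**The case $q=1$.** Put $T(z,s)=(\phi(z),\pm s)$ and $\Psi=\Phi\circ T^{-1}=\mathrm{id}+X$, with the sign for which $\det D\Psi>0$. Take $G=g_{zz}/g_{ss}$ and $h=\sqrt{1+|z|^2}$.

The map $\Psi$ is $4L^4$-Lipschitz, and $L^{-4}I\le G\le L^4I$. Hence the constants $A,\beta,b,c_0$ of Lemmas 2 and 3 do not depend on $R'$. We make three choices, in this order:

1. Choose $c$ as required by Lemma 2.
2. Choose $\ell$ so that $\chi\ge1$ on $T(B_R)\cap\{s\ge0\}$.
3. Choose $R'$ so that $T(B_{R'})$ contains a neighborhood of $\Omega_\ell$ and of its mirror image in $\{s=0\}$.

The last two choices are possible because $T$ is $2L^2$-bi-Lipschitz and $T(0)$ is bounded.

Since $T$ is a product map and $\varepsilon(\tilde f)\le\delta$, the off-diagonal block of $\Psi^*g$ is $O(\delta)$ in $L^2$. Replacing $g\circ\Psi$ by $g_{zz}\oplus g_{ss}$ changes it by at most $C(|X|+|g_{zs}|)$. Also, $\det D\Psi-\gamma/\gamma\circ\Psi$ is $O(\delta)$ in $L^2$. Lemma 3 thus gives (4) with $\|\eta\|_{L^2}\le C\delta$.

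The initial value $X(\cdot,0)$ is $O(\delta)$ in $L^2$. Lemma 2, applied on both sides of $\{s=0\}$, yields $\|\Phi-T\|_{L^2(B_R)}\le C\delta$.

**The case $q\ge2$.** Call a function on a ball *negligible* if its $C^k$ norm is $O(\delta^\theta)$ for every $k$ and every $\theta<1$. By Gagliardo–Nirenberg interpolation, a function with bounded derivatives of all orders and $L^2$ norm $O(\delta)$ is negligible.

This applies to the errors in (1). On every fixed ball it also applies to $g_{zs}$ and to $K_f-\mathbb E[K_f\mid s]$, and hence to $K_f(z,s)-K_f(0,s)$. So $g$ differs negligibly from the shear-free metric

$$g_{zz}\oplus(\det g_{ss})^{1/q}K_f(0,s),$$

and the same holds for $\tilde g$. Replace both metrics accordingly.

Equations (2), (3), (5), (6) and $V(\cdot,0)=0$ were derived from (1) by differentiation, restriction to $\{s=0\}$ and smooth algebraic operations. All matrices inverted there have uniformly bounded inverses. These equations therefore hold up to negligible errors, with uniformly bounded coefficients.

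Grönwall's inequality along rays, followed by (2), gives

$$|\partial_sZ|+|\partial_zS|\le C\delta^\alpha\quad\text{on }B_R.$$

Put $\psi=S(0,\cdot)$. Then $\Phi$ is uniformly within $C\delta^\alpha$ of $\phi\times\psi$. For small $\delta$, the map $\psi$ is bi-Lipschitz because $\Phi$ is and $\partial_sZ$ is small. ∎

### C.3 The Shear Term Is Necessary

Take $f,\tilde f$ from Appendix B.1, translated so that $f(0)=0$. Use a smooth cutoff to keep each map unchanged on $B_r$ and equal to its linear part outside $B_{2r}$. For small $r$, the modified maps belong to a common class $\mathcal F$. So do their rescalings $f_a(y)=f(ay)/a$ and $\tilde f_a(y)=\tilde f(ay)/a$ for $0<a\le1$.

On $B_{r/a}$, both Gram matrices are diagonal and $\tilde f_a=f_a\circ\Phi_a$, where $\Phi_a(y)=\Phi(ay)/a$. This map preserves norm and volume and fixes the background. For every $\sigma$, both Hellinger distances are thus $O(e^{-c/a^2})$. So are the $L^2(\gamma)$ norms of all off-diagonal Gram entries.

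However, on $B_R$ the first component of $\Phi_a$ is $z+a(s_1^2-s_2^2)+O(a^2)$. Its $L^2$ distance from every function of $z$ is at least $c'a$. Taking $\sigma=e^{-1/a^2}$ excludes every bound of order $\delta^\alpha$. ∎

## D Recovery from the ELBO

### D.1 The Posterior at Low Noise

For $f\in\mathcal F$, put $\hat Q_x=\mathcal N\big(\pi(x),\sigma^2g(\pi(x))^{-1}\big)$ on $\mathcal T$, and $\hat Q_x=\mathcal N(0,g(0)^{-1})$ elsewhere. For $x\in\mathcal T$ we use the coordinates

$$u=\pi(x),\qquad x=f(u)+\sigma\nu,\qquad y=u+\sigma\zeta .$$

Let $\hat P$ be the law of $f(u)+\sigma\nu$ restricted to the event $\sigma|\nu|<\rho$, where $u\sim\gamma$ and $\nu$ is standard Gaussian in the normal space at $f(u)$.

**Lemma 5.** *On $\{x\in\mathcal T\}$, the log-density $W$ of $J_f$ with respect to $\hat P\otimes\hat Q$ satisfies*

$$|W|\le C\sigma(1+|u|+|\nu|+|\zeta|)^3 .$$

*On this set, all moments of $(u,\nu,\zeta)$ are bounded under $J_f$, $\hat P\otimes\hat Q$ and $P_f\otimes\hat Q$. Moreover, $H(J_f,\hat P\otimes\hat Q)\le C\sigma$.*

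*Proof.* The volume element in normal coordinates is $j\sqrt{\det g(u)}$, where $|\log j|\le C\sigma|\nu|$. Hence

$$W=\log\frac{\gamma(u+\sigma\zeta)}{\gamma(u)}+\log j-\frac{|x-f(y)|^2}{2\sigma^2}+\frac{|\nu-Df(u)\zeta|^2}{2}.$$

The vectors $(x-f(y))/\sigma$ and $\nu-Df(u)\zeta$ differ by at most $C\min(\sigma|\zeta|^2,|\zeta|)$. This bounds $W$.

Under $J_f$ we have $|\nu|\le|\epsilon|$ and $|\zeta|\le2L|\epsilon|$. Under $\hat Q_x$, the vector $\zeta$ is a centered Gaussian with bounded covariance. These facts bound the moments.

For the last claim, use $(\sqrt a-\sqrt b)^2\le(a+b)\log^2(a/b)$ and $P_f(\mathcal T^c)=O(\sigma^k)$ for every $k$. ∎

**Lemma 6.** *Let $f\in\mathcal F$, let $P$ be a probability measure, and let $Q$ be admissible with mean $m$. If $\sigma+H(P\otimes Q,J_f)\le\delta$, then*

$$\varepsilon(f)\le C\delta,\qquad\mathbb E_P\min\big(1,|f(m(x))-x|^2\big)\le C\delta^2 .$$

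*Proof.* Lemma 5 gives $H(P\otimes Q,\hat P\otimes\hat Q)\le C\delta$, and hence $H(P,\hat P)\le C\delta$. With $h_x=H(Q_x,\hat Q_x)$, the triangle inequality gives

$$\int h_x^2\,d\hat P=H(\hat P\otimes Q,\hat P\otimes\hat Q)^2\le C\delta^2 .$$

The Hellinger affinity between $\mathcal N(0,I)$ and $\mathcal N(a,\Sigma)$ is

$$(\det\Sigma)^{1/4}\det\big(\tfrac12(I+\Sigma)\big)^{-1/2}\exp\big(-\tfrac14a^\top(I+\Sigma)^{-1}a\big).$$

It follows that, whenever $h_x$ is below a small constant,

$$|m(x)-u|/\sigma+\big|\sigma^2\operatorname{Cov}(Q_x)^{-1}-g(u)\big|\le Ch_x .$$

Admissibility then gives

$$|g_{zs}(u)|+|K_f(u)-\Xi(u_s)|\le Ch_x,$$

where $u_s$ is the salient part of $u$. In this inequality, replace $\Xi$ by its projection onto a fixed ball containing all values of $K_f$. The left side does not increase and becomes bounded, so the inequality extends to all $x\in\mathcal T$.

Under $\hat P$, the law of $u$ is a multiple of $\gamma$ with mass bounded below. Conditional expectation minimizes squared error, so integrating gives $\varepsilon(f)\le C\delta$.

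Finally, $\min(1,|f(m(x))-x|)\le Ch_x+\sigma|\nu|$. Integrate its square under $\hat P$, and pass to $P$ using (7). ∎

### D.2 Proof of Theorem 3

**(a)** Put $\delta=\sqrt\Delta+\sigma+\varepsilon(f)$. We may assume that $\delta$ is small, since otherwise identity maps suffice. By the definition of $\Delta$, each of

$$H(P_f\otimes Q,J_{\tilde f}),\qquad H(P_f,P_{\tilde f}),\qquad H(P_{f_0},P_{\tilde f_0})\tag{9}$$

is at most $\sqrt\Delta$. Lemma 6 gives $\varepsilon(\tilde f)\le C\delta$. Theorem 2, with the two models exchanged, gives $T=\phi\times\psi$ with $\|f-\tilde f\circ T\|_{L^2(B_R)}\le C\delta^\alpha$. Now

$$|m(x)-T(y)|\le L\Big(|\tilde f(m(x))-x|+\sigma|\epsilon|+|f(y)-\tilde f(T(y))|\Big).$$

The second bound of Lemma 6 controls the first term, and the claim follows.

**(b)** Take $\tilde f=f$ and $Q=\hat Q$. This encoder is admissible with $\Xi=K_f$, and it is diagonal when $g$ is.

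Let $p_x$ be the posterior under $J_f$, and put $D=\int_{\mathcal T}\mathrm{KL}(\hat Q_x\|p_x)\,dP_f$. On $\mathcal T$, the function $\log(dp_x/d\hat Q_x)$ equals $W$ plus a function of $x$ alone. Adding the reverse divergence cancels that function. By (8), Lemma 5 and $H^2\le\mathrm{KL}$,

$$D\le\int_{x\in\mathcal T}W\,d(J_f-P_f\otimes\hat Q)\le C\sigma\sqrt{\min(2,D)}.\tag{10}$$

Thus $D\le C\sigma^2$. Outside $\mathcal T$, we use

$$\mathrm{KL}(\hat Q_x\|p_x)\le\mathrm{KL}(\hat Q_x\|\gamma)+\frac1{2\sigma^2}\,\mathbb E_{y\sim\hat Q_x}|x-f(y)|^2 .$$

The right side is bounded by a polynomial in $1/\sigma$ and $|x-f(0)|$. Since $P_f(\mathcal T^c)=O(\sigma^k)$ for every $k$, its contribution is $O(\sigma^2)$.

For the background term, use the tube of the same radius around the image of $f_0$, and write $x=f_0(u)+\sigma\nu$. Taylor's formula gives

$$\pi(x)=(u,0)+\sigma\,(g^{-1}Df^\top)(u,0)\,\nu+O(\sigma^2|\nu|^2).$$

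The linear term has no background component, because $g$ is block diagonal and $\nu\perp\partial_zf$. So the log-density of $\hat Q^z_x$ differs by $O(\sigma(1+|\nu|+|\zeta|)^4)$ from that of the encoder which Lemma 5 associates with $f_0$. Add this difference to $W$. The preceding argument then applies unchanged. ∎

### D.3 Proof of Corollary 2

Let $\omega_j$ be independent uniform variables on $[-\frac12,\frac12)$, and put

$$x_j=2\sigma\operatorname{sgn}(k_j+\omega_j)\,|k_j+\omega_j|^{1/2}.$$

The counts are functions of $x$, and this randomization does not change the deficit.

Brown et al. (2004, Theorem 4) prove that, for $k\sim\mathrm{Poisson}(\lambda)$, the law of $2\operatorname{sgn}(k+\omega)|k+\omega|^{1/2}$ has squared Hellinger distance at most $C/\lambda$ from $\mathcal N(2\sqrt\lambda,1)$. Each joint law of $(x,y)$ is therefore within $C\sigma$ of its Gaussian counterpart.

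Extend the encoder admissibly to all $x\in\mathbb R^d$. The Gaussian distances (9) are then at most $\sqrt\Delta+C\sigma$, which is all that the proof of part (a) uses. Its conclusion transfers back by (7).

For part (b), note first that $(x-f(y))/\sigma$ has bounded moments of all orders under the Poisson model. The moment and tail bounds of Lemma 5 thus persist. On $\mathcal T$ we have $x_j\ge1/(2L)$. Up to a function of $x$, the log-likelihood is

$$\sum_j\Big[\Big(\frac{x_j^2}{2\sigma^2}-2\omega_j\Big)\log f_j(y)-\frac{f_j(y)^2}{4\sigma^2}\Big].$$

Expanding around $f_j(y)=x_j$ shows that this equals

$$-\frac{|x-f(y)|^2}{2\sigma^2}+O\big(\sigma(1+|\nu|+|\zeta|)^5\big),$$

again up to a function of $x$. Adding the error term to $W$ gives (10) for both data sets.

Outside the tube, the divergence is at most $\mathrm{KL}(\hat Q_x\|\gamma)-\mathbb E_{\hat Q_x}\log p(k\mid y)$. This is bounded by a polynomial in $1/\sigma$ and $|x|$, and so is its background analogue. The deficit averaged over $\omega$ is therefore $O(\sigma^2)$. Some fixed value of $\omega$ then gives an encoder that depends on the counts alone and satisfies the same bound. ∎
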